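# A Short Proof of the Facet Lifting Theorem for the Two-level Uncapacitated Facility Location Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aardal, Labbé, Leung and Queyranne proved that every facet of the uncapacitated facility location (UFL) polytope, other than a non-negativity constraint on an assignment variable, yields a facet of the multi-commodity polytope of the two-level problem (TUFL). As in their work, we assume at least two clients and at least two facilities on each level.

We give a shorter proof. Choosing the major facilities is itself a one-level problem, whose clients are the pairs formed by a client and a minor facility. Its polytope embeds in a fibre of the projection from TUFL to UFL and has the same dimension as the kernel of this projection. The theorem then follows from rank–nullity, as do its converse and the dimension of the two-level polytope. A variant of the argument treats the stronger formulation in which unused facilities must be closed.

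*Subject classification:* Facility Location: Discrete; Integer Programming: Cutting planes/Facets.

---

In the two-level uncapacitated facility location (TUFL) problem, each client is served through one minor and one major facility, both of which must be open. Forgetting the major facilities leaves the uncapacitated facility location (UFL) problem, so valid inequalities for UFL can be used as cutting planes for TUFL. The question is whether they keep their strength.

Many facets of UFL are known; see Cornuéjols and Thizy (1982) and Cho et al. (1983a,b). Aardal, Labbé, Leung and Queyranne (1994, Theorem 5) showed that all facets of UFL remain facets for TUFL, except for non-negativity of the assignment variables. Their proof uses the indirect method. It takes an unknown equation that holds on the lifted face, substitutes three families of points, and solves for the coefficients. Their converse, Theorem 6, has a separate proof, which needs the dimension of the two-level polytope, obtained from a further list of points. We know of no other proof. Our numbering and comparisons refer to the 1994 discussion paper; we have not compared the text of the 1996 journal version.

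The proof below replaces the families of points by one product formula, and it solves for no coefficients. Its only other ingredients are rank–nullity and the classical dimension formula for UFL, whose short proof we include.

The theorems are due to Aardal et al., and our contribution is the use of a second one-level polytope, on client–facility pairs, to prove them. The product formula is the usual factorization of a joint distribution into a marginal and a conditional distribution. Counting dimensions under a projection is also standard; see Balas and Oosten (1998) and Conforti and Pashkovich (2016). The easy half of our count, the upper bound, is in substance the rank argument that Aardal et al. use for their converse.

Section 1 fixes the notation. Section 2 proves the lifting theorem and its converse. Section 3, which is not needed for these results, treats the stronger formulation and its additional facets. Section 4 notes two extensions.

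## 1 The One-level and Two-level Polytopes

Let $M$, $J$ and $K=\{1,\dots,q\}$ be the sets of clients, minor facilities and major facilities. Throughout, $m=|M|$, $p=|J|$ and $q$ are at least 2. The set $X_{\rm MC}$ consists of all $(x,y,z)$ with $x\ge 0$, $y\in\{0,1\}^J$ and $z\in\{0,1\}^K$ such that

$$\sum_{j\in J}\sum_{k\in K}x_{ijk}=1\qquad\text{for all } i\in M,\tag{1}$$

$$\sum_{k\in K}x_{ijk}\le y_j\qquad\text{for all } i\in M,\ j\in J,\tag{2}$$

$$\sum_{j\in J}x_{ijk}\le z_k\qquad\text{for all } i\in M,\ k\in K.\tag{3}$$

Let $P_{\rm MC}=\operatorname{conv}(X_{\rm MC})$.

For any finite set $N$ of clients and any finite set $L$ of facilities, the one-level solutions are

$$X(N,L)=\Big\{(u,z)\in\mathbb R^{N\times L}\times\{0,1\}^L:\ \sum_{l\in L}u_{hl}=1,\ \ 0\le u_{hl}\le z_l\ \text{ for all } h,l\Big\}.$$

Let $P(N,L)=\operatorname{conv}(X(N,L))$. We put $P_{\rm UFL}=P(M,J)$ and write its points as $(v,y)$.

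**Proposition 1** (see Cornuéjols, Nemhauser and Wolsey, 1990) *If $|L|\ge2$, then $\dim P(N,L)=|N|(|L|-1)+|L|$.*

**Proof.** The $|N|$ independent demand equations give the upper bound. The solutions with all facilities open form a product of simplices, of dimension $|N|(|L|-1)$. For each $l$ in turn, add a solution in which only $l$ is closed. It is the first point with $z_l\neq1$, so it raises the dimension by one. ∎

The two problems are related by the linear map

$$\pi(x,y,z)=(v,y),\qquad v_{ij}=\sum_{k\in K}x_{ijk}.$$

This map sends $\mathbb R^{mpq+p+q}$ onto $\mathbb R^{mp+p}$, so $\dim\ker\pi=mp(q-1)+q$. By (1) and (2), $\pi(P_{\rm MC})\subseteq P_{\rm UFL}$.

For a non-empty set $C$, let $\operatorname{lin}C$ be the span of the differences of its points. Rank–nullity, applied to $\pi$ on $\operatorname{lin}C$, gives

$$\dim C=\dim\pi(C)+\dim(\operatorname{lin}C\cap\ker\pi).\tag{4}$$

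Call a face of $P_{\rm UFL}$ *positive* if no $v_{ij}$ vanishes identically on it. By averaging, a positive face contains a point with all $v_{ij}>0$. The polytope $P_{\rm UFL}$ is itself positive, since all clients may be sent to any one facility. Hence the faces $\{v_{ij}=0\}$ are proper, and a facet is positive exactly when it is not one of them.

## 2 Lifting Facets from the One-level Problem

**Theorem 2** (Aardal et al., 1994, Theorem 5) *Suppose that*

$$\sum_{i\in M}\sum_{j\in J}A_{ij}v_{ij}+\sum_{j\in J}B_jy_j\le D\tag{5}$$

*represents a facet $F$ of $P_{\rm UFL}$ that is not one of the faces $\{v_{ij}=0\}$. Then*

$$\sum_{i\in M}\sum_{j\in J}A_{ij}\sum_{k\in K}x_{ijk}+\sum_{j\in J}B_jy_j\le D\tag{6}$$

*represents a facet of $P_{\rm MC}$.*

**Proof.** Let $R=P(M\times J,K)$ be the one-level polytope whose clients are the pairs $(i,j)$. For $(v,y)\in P_{\rm UFL}$ and $(u,z)\in R$, define

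$$(v,y)*(u,z)=(x,y,z),\qquad x_{ijk}=v_{ij}u_{ijk}.$$

Then $x\ge0$ and

$$\sum_k x_{ijk}=v_{ij},\qquad \sum_j x_{ijk}\le\sum_j v_{ij}z_k=z_k,$$

so the product of two feasible solutions lies in $X_{\rm MC}$. Being affine in each factor, the product always lies in $P_{\rm MC}$, and $\pi$ maps it to $(v,y)$. Thus, for every face $G$ of $P_{\rm UFL}$, the set $\hat G=P_{\rm MC}\cap\pi^{-1}(G)$ satisfies $\pi(\hat G)=G$.

Let $G$ be positive, and fix $(v,y)\in G$ with all $v_{ij}>0$. Multiplication by $(v,y)$ is an injective affine map from $R$ into $\hat G\cap\pi^{-1}(v,y)$. By Proposition 1,

$$\dim R=mp(q-1)+q=\dim\ker\pi .$$

The differences of points in this fibre therefore span $\ker\pi$, and (4) becomes

$$\dim\hat G=\dim G+\dim\ker\pi.\tag{7}$$

Applying (7) to $G=F$ and to $G=P_{\rm UFL}$ gives $\dim\hat F=\dim P_{\rm MC}-1$. Since (6) is (5) composed with $\pi$, it is valid for $P_{\rm MC}$ and represents $\hat F$. ∎

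For $G=P_{\rm UFL}$, equation (7) reads $\dim P_{\rm MC}=mpq-m+p+q$, which is Proposition 1 of Aardal et al. The same equation gives their converse, and shows that the exception in Theorem 2 is necessary.

**Theorem 3** (cf. Aardal et al., 1994, Theorem 6) *If (6) represents a facet of $P_{\rm MC}$, then (5) represents a facet of $P_{\rm UFL}$ that is not one of the faces $\{v_{ij}=0\}$.*

**Proof.** As $\pi(P_{\rm MC})=P_{\rm UFL}$, inequality (5) is valid. Let $F$ be the face it represents, so that $\hat F$ is a facet. If some $v_{ij}$ vanished on $F$, we would have the chain of faces

$$\hat F\subseteq P_{\rm MC}\cap\{x_{ij1}=x_{ij2}=0\}\subsetneq P_{\rm MC}\cap\{x_{ij1}=0\}\subsetneq P_{\rm MC}.$$

The last two inclusions are strict because all clients may be routed through $(j,2)$, or through $(j,1)$. This is impossible for a facet. Hence $F$ is positive, and it is a facet by (7). ∎

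The model is symmetric in the two levels, so both theorems also hold with $J$ and $K$ interchanged.

## 3 The Stronger Formulation

Let $X_{\rm MC'}$ be obtained from $X_{\rm MC}$ by requiring

$$\sum_{i\in M}\sum_{k\in K}x_{ijk}\ge y_j\quad\text{for all } j\in J,\qquad \sum_{i\in M}\sum_{j\in J}x_{ijk}\ge z_k\quad\text{for all } k\in K.$$

Similarly, let $X'(N,L)$ be obtained from $X(N,L)$ by requiring $\sum_h u_{hl}\ge z_l$ for all $l$. Denote the convex hulls by $P_{\rm MC'}$ and $P'(N,L)$, and put $P_{\rm UFL'}=P'(M,J)$. Positive faces are defined as before, and $P_{\rm UFL'}$ is again positive.

### 3.1 Lifting Facets

Aardal et al. treat the case $m=q=2$ separately, because $P_{\rm MC'}$ then satisfies an extra equation. We avoid this by never computing the dimension of the fibres. The vectors $g_{ijk}$ below are the single-client moves that also appear in their proof.

**Theorem 4** (cf. Aardal et al., 1994, Theorems 11 and 12) *Inequality (6) represents a facet of $P_{\rm MC'}$ if and only if (5) represents a facet of $P_{\rm UFL'}$ that is not one of the faces $\{v_{ij}=0\}$.*

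**Proof.** Let $R'=P'(M,K)$, and let $\rho(x,y,z)=(w,z)$ with $w_{ik}=\sum_jx_{ijk}$. A point with $x\ge0$ lies in $X_{\rm MC'}$ exactly when $\pi$ maps it into $X'(M,J)$ and $\rho$ maps it into $X'(M,K)$.

For $(v,y)\in P_{\rm UFL'}$ and $(w,z)\in R'$, the product $((v_{ij}w_{ik}),y,z)$ has images $(v,y)$ and $(w,z)$. It is affine in each factor, so it lies in $P_{\rm MC'}$. Hence, for each face $G$ of $P_{\rm UFL'}$, the set $\hat G=P_{\rm MC'}\cap\pi^{-1}(G)$ projects onto $G$. Taking differences of products also gives

$$((v_{ij}d_{ik}),0,\zeta)\in\operatorname{lin}\hat G\qquad\text{for all }(v,y)\in G,\ (d,\zeta)\in\operatorname{lin}R'.\tag{8}$$

Put $W=\ker\pi\cap\rho^{-1}(\operatorname{lin}R')$. We claim that $\operatorname{lin}\hat G\cap\ker\pi=W$ for every positive $G$. The left-hand side is contained in $W$ because $\rho(\hat G)\subseteq R'$.

For the other inclusion, fix $i$, $j$ and $k\ne1$, and write $e$ for unit vectors. The vertices of $P_{\rm UFL'}$ are integral, since for fixed binary $y$ the constraints on $v$ form a transportation problem with integer bounds. So $G$ has a vertex with $v_{ij}=1$. In $R'$, start with all clients at facility 1 and the other facilities closed, then open $k$ and move client $i$ there. This shows that $(e_{ik}-e_{i1},e_k)\in\operatorname{lin}R'$. By (8),

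$$g_{ijk}=(e_{ijk}-e_{ij1},\,0,\,e_k)\in\operatorname{lin}\hat G\cap\ker\pi\subseteq W.$$

Any element of $W$ has the form $(x,0,z)$ with $\sum_kx_{ijk}=0$ for all $i,j$. Subtracting $\sum_{i,j}\sum_{k\ne1}x_{ijk}g_{ijk}$ from it leaves a vector $(0,0,\zeta)\in W$. Then $(0,\zeta)\in\operatorname{lin}R'$, so $(0,0,\zeta)\in\operatorname{lin}\hat G$ by (8). This proves the claim.

By (4), $\dim\hat G=\dim G+\dim W$ for every positive $G$. The proofs of Theorems 2 and 3 now conclude unchanged, with this equation in place of (7). ∎

### 3.2 A Family of Facets

Aardal et al. establish the following family in the two-level space and then project it. With Theorem 4 one can instead carry out their computation in the one-level space, without the index $k$.

**Theorem 5** (Aardal et al., 1994, Theorem 9) *Let $T\subseteq J$ and $t=|T|$, with $1\le t<m$. With $v_{ij}=\sum_kx_{ijk}$, the inequality*

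$$\sum_{j\in T}\Big(\sum_{i\in M}v_{ij}-y_j\Big)+(m-t)\sum_{j\notin T}y_j\ \ge\ m-t\tag{9}$$

*is valid for $P_{\rm MC'}$. If also $t<p$, it represents a facet, except when $m=p=2$, in which case it holds with equality on all of $P_{\rm MC'}$.*

**Proof.** We work in $P_{\rm UFL'}$. Each term in the first sum is non-negative, so (9) holds if a facility outside $T$ is open. Otherwise the first sum equals $m-\sum_{j\in T}y_j\ge m-t$. This proves validity.

Let $t<p$, and let $F$ be the face represented by (9). An integral solution is determined by its assignment. For $i\in M$, $j\in T$ and $l\notin T$, the following assignments lie on $F$:

- $a_l$: all clients go to $l$;
- $b_{ijl}$: client $i$ goes to $j$, and the others go to $l$;
- $c_j$: each facility in $T$ receives one client, and the remaining $m-t$ clients go to $j$.

In particular, $F$ is positive.

Suppose that $\alpha v+\beta y=\delta$ on $F$. Fix $h\notin T$, and subtract multiples of the demand equations so that $\alpha_{ih}=0$ for all $i$. Comparing $b_{ijl}$ with $a_l$ gives $\alpha_{ij}+\beta_j=\alpha_{il}$. Taking $l=h$ shows that $\alpha_{ij}=-\beta_j$ for $j\in T$, and hence $\alpha_{il}=0$ for all $l\notin T$. Now $a_l$ gives $\beta_l=\delta$, and $c_j$ gives $-(m-t)\beta_j=\delta$. The equation is therefore a multiple of (9) taken with equality, so $F$ is a facet or all of $P_{\rm UFL'}$.

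If $m\ge3$, sending one client to $h$ and the rest to a single facility in $T$ makes (9) strict. If $m=2$ and $p\ge3$, so does sending the two clients to different facilities outside $T$. In these cases $F$ is a facet, and Theorem 4 applies. If $m=p=2$, each of the four assignments satisfies (9) with equality. ∎

## 4 Extensions

The product construction uses only two properties of the first factor, namely $v\ge0$ and $\sum_jv_{ij}=1$. Theorem 2 therefore remains true when the same linear constraints on $(v,y)$ are added to both mixed-integer models, provided that the restricted one-level polytope still has a point with all $v_{ij}>0$. Examples are capacities at the minor facilities and a bound on how many of them may open.

For the same reason, the proof can be iterated in the model with one assignment variable per client and path, and with constraints of type (2) on every level. Let $J$ be the set of paths through the existing levels, and let $y$ collect their opening variables. A positive face lifts to a positive face, as one sees by taking all $u_{ijk}=1/q$ and all $z_k=1$. Hence every positive facet of $P_{\rm UFL}$ yields a facet for any number of levels, as long as each level has at least two facilities.
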